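\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tY}{\widetilde{Y}}
\DeclareMathOperator{\cov}{Cov}

\title{A Short Proof of the Optimality of SEA BLUE\\
for Privatized Contingency Tables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differentially private data products, including those of the 2020 U.S.
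Census, often contain noisy versions of many overlapping margins of one
contingency table. Awan, Edwards, Bartholomew, and Sillers showed that their
two-step algorithm, SEA BLUE, computes the best linear unbiased estimate of
these margins whenever the noise is uncorrelated and has constant variance
within each table. Their proof treats the total count by a separate argument
and then eliminates Lagrange multipliers one level at a time. We prove the
same theorem by making a single substitution in the normal equations of least
squares. The proof 1) needs no multipliers and no decomposition of tables
into components, 2) handles the total and all other tables together, and
3) shows along the way that the constraints imposed by the algorithm can be
met. The explicit formula used to implement the algorithm follows in a few
more lines.
\end{abstract}

\section{Introduction}

Differential privacy (DP), introduced by \citet{dwork2006}, is commonly
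achieved by adding random noise to published statistics. For the 2020
Census, noise was added to many margins of the same underlying contingency
table \citep{abowd2022}. Such noisy margins disagree with one another, and
each of them carries information about the others. It is natural to replace
them by their best linear unbiased estimate (BLUE), which removes the
disagreement and has the smallest covariance among linear unbiased
estimators. However, general least squares routines are too expensive at the
scale of the Census.

\citet{awan2025} compute the BLUE with an algorithm that they call the
Scalable Efficient Algorithm for the Best Linear Unbiased Estimate (SEA
BLUE). Its \emph{collection step} estimates the table on a set of variables
$S$ by averaging over the observed tables that contain $S$. Its \emph{down
pass} then adjusts each such estimate as little as possible to agree with the
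coarser tables already finished. Their main theorem (Theorem 15; we use the
numbering of the arXiv version) says that these local operations are globally
optimal. The proof first settles the total count, using inverse-covariance
weighting over a basis of all its linear unbiased estimators. It then forms a
Lagrangian for each remaining table, splits the stationarity equations into
three cases, and cancels the multipliers level by level.

We give a much shorter proof. Let $X$ be a weighted least squares fit of the
full table to all of the noisy counts. Take a table on $S$ whose proper
margins vanish, spread it evenly over the other variables, and substitute the
result into the normal equations for $X$. The observed tables that do not
contain $S$ drop out, and those that contain $S$ appear with exactly the
weights of the collection step. The resulting identity says that the down
pass returns the margin of $X$ on $S$. This argument:
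\begin{enumerate}
\item gives the full theorem, for any family of observed tables, any numbers
of levels, and any noise variances that are constant within tables,
\item includes the optimality of the total as the case $S=\emptyset$, and
\item relies only on the Gauss--Markov theorem, whose short proof we include.
\end{enumerate}
The results are stated in Sections \ref{s:setup} and \ref{s:optimal}, and
all proofs are in Appendix \ref{s:proofs}.

\subsection{Related Work}

\citet{hay2010} gave a two-pass least squares algorithm for noisy counts
arranged in a tree, and \citet{ghazi2026} recently applied a two-pass method
to the geographic hierarchy of the Census. For overlapping margins, the
closest earlier argument is that of \citet{ding2011}, who treat noisy data
cubes with a common noise level. They sum the normal equations of the full
table over the cells underlying each marginal count, and solve the resulting
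system by a recursion different from SEA BLUE. The idea of combining the
normal equations of the full table is theirs. Their sums retain the
contributions of the tables that do not contain $S$, which must then be
worked out explicitly. In our combination those contributions are zero.

That they are zero is an instance of the classical orthogonality of
interactions in the analysis of variance \citep{darroch1983}, which
\citet{xiao2023} used to release private margins through ``residual''
queries. \citet{mullins2024} recover the least squares margins by splitting
each noisy table into residuals, computing the joint distribution of these,
combining them by inverse-variance weighting, and reassembling them with
pseudoinverses of Kronecker products. Matching their output to that of SEA
BLUE would give another proof of the theorem. We use only one elementary case
of the orthogonality, verified directly, and need neither the decomposition,
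nor its covariance structure, nor its inverse. Thus the theorem is due to
\citet{awan2025} and the tools are classical; our contribution is the short
route between them.

\section{Background and Notation}

This section fixes our conventions for projections and for tables. Privacy
plays no further role, since the estimators below are functions of the noisy
counts alone.

\subsection{Linear Algebra}

We write $\langle x,y\rangle=x^\top y$, with norm $\lVert x\rVert$. A
positive definite matrix $\Sigma$ gives a second inner product
$x^\top\Sigma^{-1}y$. If $P$ is an orthogonal projection for this inner
product, then $P^2=P$ and $\Sigma^{-1}P=P^\top\Sigma^{-1}$; the latter is
equivalent to $P\Sigma=\Sigma P^\top$.

\subsection{Contingency Table Notation}

Let $\cA$ be a finite set of variables, each with finitely many levels. For
$S\subseteq\cA$, let $V^S$ be the set of all choices of one level for each
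variable in $S$, and put $n_S=|V^S|$, so that $n_\emptyset=1$. A \emph{table
on $S$} is a real vector indexed by $V^S$, and a \emph{full table} is a table
on $\cA$. For $S\subseteq R$ and $u\in V^R$, the restriction of $u$ to $S$ is
$u[S]$. The \emph{margin on $S$} of a table $Z$ on $R$ is
\[
(M_SZ)_v=\sum_{u\in V^R:\,u[S]=v}Z_u,\qquad v\in V^S .
\]
Margins can be taken in stages: $M_TM_SZ=M_TZ$ for $T\subseteq S$. For a full
table $G$ we abbreviate $M_SG$ to $G^S$. Finally, let
\[
\cS_S=\{H\text{ a table on }S \;:\; M_TH=0\text{ for all }T\subsetneq S\}
\]
be the space of tables whose proper margins vanish. In particular,
$\cS_\emptyset=\RR$.

\section{Problem Setup and Theoretical BLUE}\label{s:setup}

The setting is that of \citet{awan2025}. The true counts form a fixed,
unknown full table $Y$. For each $R$ in a family $\cO$ of \emph{observed
tables} we are given $\tY^R=Y^R+N^R$, and $\tY$ denotes the vector of all
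these noisy counts. We wish to estimate $Y^S$ for each $S$ in a family $\cD$
of \emph{desired tables}, which is closed under taking subsets. Every
$S\in\cD$ is contained in some $R\in\cO$, as otherwise the collection step is
undefined. Nothing else is required of $\cO$. The assumptions on the noise
are:
\begin{itemize}
\item[(A1)] It has mean zero and a known, finite, positive definite
covariance matrix $\Sigma$.
\item[(A2)] Its entries are uncorrelated.
\item[(A3)] For each $R\in\cO$, all entries of $N^R$ have the same variance
$\sigma_R^2$.
\end{itemize}

The true margins are \emph{self-consistent}, in that they all come from the
one table $Y$. Accordingly, a linear estimator $L\tY$ of $Y^S$ is
\emph{unbiased} if $\EE L\tY=Y^S$ for every full table $Y$. It makes no
difference whether $Y$ ranges over real tables or over tables of nonnegative
integers, since the latter span the former. A linear unbiased estimator is
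the \emph{BLUE} if the covariance of every other one exceeds its own by a
positive semidefinite matrix.

A \emph{least squares fit} is a real full table $X$ that satisfies the normal
equations
\begin{equation}\label{eq:normal}
\sum_{R\in\cO}\frac{1}{\sigma_R^2}\,\bigl\langle G^R,\ \tY^R-X^R\bigr\rangle=0
\qquad\text{for every real full table }G .
\end{equation}
The fit need not be unique. The following is the Gauss--Markov theorem, in
the weighted form of \citet{aitken1935}.

\begin{restatable}{prop}{propGM}\label{prop:GM}
Under (A1)--(A3), a least squares fit exists. For any such fit $X$ and any
$S\in\cD$, the margin $X^S$ is the BLUE of $Y^S$.
\end{restatable}

\begin{example}[Running Example]\label{ex:1}
Let $A$ (rows) and $B$ (columns) be binary, and suppose that we observe, with
unit variances,
\[
\tY^{A,B}=\begin{pmatrix}1&5\\8&14\end{pmatrix},\qquad
\tY^{A}=(11,18),\qquad \tY^{B}=(14,18).
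\]
The least squares fit is
$X=\left(\begin{smallmatrix}4&6\\8&12\end{smallmatrix}\right)$, with margins
$X^A=(10,20)$, $X^B=(12,18)$, and $X^\emptyset=30$.
\end{example}

\section{Optimality of SEA BLUE}\label{s:optimal}

In this section we assume (A1)--(A3) and fix a least squares fit $X$. Section
\ref{s:collection} recalls the collection step and states the one identity
that we need about it. Section \ref{s:down} recalls the down pass and states
the main theorem.

\subsection{Collection Step}\label{s:collection}

\begin{defn}[Collection Step]
For $S\in\cD$ and $v\in V^S$, the intermediate estimate $\acute Y^S_v$ is the
average of the counts $(M_S\tY^R)_v$, over all $R\in\cO$ with $R\supseteq S$,
weighted by their inverse variances.
\end{defn}

The count $(M_S\tY^R)_v$ is a sum of $n_R/n_S$ noisy counts, so its variance
is $n_R\sigma_R^2/n_S$. The factor $n_S$ cancels from the weights, leaving
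\begin{equation}\label{eq:collection}
\acute Y^S=\frac{1}{W_S}\sum_{R\in\cO:\,R\supseteq S}
\frac{M_S\tY^R}{n_R\sigma_R^2},
\qquad\text{where}\quad
W_S=\sum_{R\in\cO:\,R\supseteq S}\frac{1}{n_R\sigma_R^2}>0 .
\end{equation}
This estimate generally differs from $X^S$, but the difference is orthogonal
to every table whose proper margins vanish.

\begin{restatable}{lem}{lemKey}\label{lem:key}
For every $S\in\cD$ and $H\in\cS_S$, we have
$\langle H,\ \acute Y^S-X^S\rangle=0$.
\end{restatable}

Taking $S=\emptyset$ gives $\acute Y^\emptyset=X^\emptyset$. So the
collection estimate of the total is the BLUE, which is Theorem 10 of
\citet{awan2025}.

\subsection{Down Pass}\label{s:down}

The down pass estimates $Y^S$ from $\acute Y^S$ by generalized least squares,
treating the coarser final estimates as fixed constraints. Different entries
of $\acute Y^S$ are built from disjoint sets of noisy counts, using the same
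weights. Hence $\cov(\acute Y^S)$ is a positive multiple of the identity, and
the generalized least squares problem is an ordinary Euclidean one.

\begin{defn}[Down Pass]\label{def:down}
For $S\in\cD$, in order of increasing size, the final estimate $\hat Y^S$ is
the table $Z$ on $S$ that minimizes $\lVert Z-\acute Y^S\rVert$ subject to
$M_TZ=\hat Y^T$ for all $T\subsetneq S$. In particular,
$\hat Y^\emptyset=\acute Y^\emptyset$.
\end{defn}

\begin{restatable}[Optimality of SEA BLUE]{thm}{thmMain}\label{thm:main}
Under (A1)--(A3), each minimization in the down pass has a unique solution,
and $\hat Y^S=X^S$ for all $S\in\cD$. Thus the final estimates are
self-consistent, and $\hat Y^S$ is the BLUE of $Y^S$ based on all of $\tY$.
\end{restatable}

\begin{example}[Running Example]
In Example \ref{ex:1}, the collection step gives
\[
\acute Y^\emptyset=\tfrac15(28+2\cdot29+2\cdot32)=30,\qquad
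\acute Y^A=\tfrac13(28,58),\qquad \acute Y^B=\tfrac13(37,55),
\]
and $\acute Y^{A,B}=\tY^{A,B}$. The differences
$\acute Y^A-X^A=-\frac23(1,1)$ and $\acute Y^B-X^B=\frac13(1,1)$ are
orthogonal to $(1,-1)$, and
$\acute Y^{A,B}-X=\left(\begin{smallmatrix}-3&-1\\0&2\end{smallmatrix}\right)$
is orthogonal to $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$,
as Lemma \ref{lem:key} predicts. The down pass removes exactly these
differences.
\end{example}

\subsubsection{Explicit Form of the Down Pass}

Algorithm 2 of \citet{awan2025} carries out the minimization in Definition
\ref{def:down} with an inclusion--exclusion formula. We derive that formula
as well, so that Theorem \ref{thm:main} covers the algorithm as implemented.

\begin{restatable}{cor}{corFast}\label{cor:fast}
Under (A1)--(A3), for every $S\in\cD$ and $v\in V^S$,
\[
\hat Y^S_v=\acute Y^S_v+\sum_{T\subsetneq S}(-1)^{|S\setminus T|+1}\,
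\frac{n_T}{n_S}\,\bigl(\hat Y^T-M_T\acute Y^S\bigr)_{v[T]} .
\]
\end{restatable}

In their notation, the right-hand side is $\acute Y^S+\hat Z^S-\acute Z^S$.

\section{Discussion and Future Work}

The optimality of SEA BLUE rests on a division of labor. By Lemma
\ref{lem:key}, the collection step already agrees with the least squares fit
along $\cS_S$. The down pass leaves this part alone and takes the rest from
the coarser tables, which are correct by induction.

Only the first two moments of the noise were used. Assumptions (A2) and (A3)
give each observed table a single scalar weight in \eqref{eq:normal}, which
is what allows its term to be expressed through its margin on $S$. Examples
12 and 13 of \citet{awan2025} show that neither assumption can simply be
dropped. It would be interesting to know whether a similar substitution
handles a variable that is binned differently in different tables, as age is
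in some Census products.

\appendix

\section{Proofs and Technical Details}\label{s:proofs}

\propGM*
\begin{proof}[Proof of Proposition \ref{prop:GM}]
Let $Q$ be the linear map $G\mapsto(G^R)_{R\in\cO}$, so that $\EE\tY=QY$. Let
$P$ be the orthogonal projection onto the range of $Q$ for the inner product
$x^\top\Sigma^{-1}y$. Equation \eqref{eq:normal} says exactly that
$QX=P\tY$, so a fit exists.

Let $L\tY$ be any linear unbiased estimator of $Y^S$. There is at least one,
namely $M_S\tY^R$ for an observed $R\supseteq S$. Unbiasedness means that
$LQ=M_S$, so $X^S=LQX=LP\tY$. This is linear in $\tY$, and it is unbiased
because $PQ=Q$. Since $(I-P)\Sigma P^\top=(I-P)P\Sigma=0$, the two terms of
\[
L\tY=X^S+L(I-P)\tY
\]
are uncorrelated. Hence $\cov(L\tY)-\cov(X^S)=\cov\bigl(L(I-P)\tY\bigr)$,
which is positive semidefinite. It is zero only if $L(I-P)=0$, that is, only
if $L\tY=X^S$.
\end{proof}

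\lemKey*
\begin{proof}[Proof of Lemma \ref{lem:key}]
Define a full table by $G_e=H_{e[S]}/n_{\cA}$ for $e\in V^{\cA}$. If
$R\not\supseteq S$, then $G^R=0$: choose $A\in S\setminus R$ and sum over $A$
first, which gives zero because $M_{S\setminus\{A\}}H=0$. If $R\supseteq S$,
then $G^R_u=H_{u[S]}/n_R$, and so $\langle G^R,Z\rangle=\langle H,M_SZ\rangle/n_R$
for every table $Z$ on $R$. Substituting $G$ into \eqref{eq:normal}, and then
using \eqref{eq:collection}, we get
\[
0=\sum_{R\in\cO:\,R\supseteq S}\frac{1}{n_R\sigma_R^2}\,
\bigl\langle H,\ M_S\tY^R-X^S\bigr\rangle
=W_S\,\bigl\langle H,\ \acute Y^S-X^S\bigr\rangle .\qedhere
\]
\end{proof}

\thmMain*
\begin{proof}[Proof of Theorem \ref{thm:main}]
By induction on $|S|$, we may assume that $\hat Y^T=X^T$ for all
$T\subsetneq S$; for $S=\emptyset$ this is vacuous. Since $M_TX^S=X^T$, the
tables that meet the constraints of the down pass are exactly those of the
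form $X^S+H$ with $H\in\cS_S$. By Lemma \ref{lem:key},
\[
\lVert X^S+H-\acute Y^S\rVert^2=\lVert X^S-\acute Y^S\rVert^2+\lVert H\rVert^2 .
\]
The unique minimum is at $H=0$, so $\hat Y^S=X^S$. The margins of the single
table $X$ are self-consistent, and $X^S$ is the BLUE by Proposition
\ref{prop:GM}.
\end{proof}

\corFast*
\begin{proof}[Proof of Corollary \ref{cor:fast}]
For $A\in S$, let $J_A$ be the operator on tables on $S$ that replaces each
entry by its average over the levels of $A$. The $J_A$ are commuting
orthogonal projections, so $C=\prod_{A\in S}(I-J_A)$ is an orthogonal
projection as well. Its range lies in $\cS_S$, because $J_AC=0$ for every
$A\in S$. Put $D=\hat Y^S-\acute Y^S$. Theorem \ref{thm:main} and Lemma
\ref{lem:key} give $\lVert CD\rVert^2=\langle CD,D\rangle=0$. Expanding the
product that defines $C$,
\[
0=(CD)_v=D_v+\sum_{T\subsetneq S}(-1)^{|S\setminus T|}\,\frac{n_T}{n_S}\,
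(M_TD)_{v[T]} .
\]
The formula follows, since $M_TD=\hat Y^T-M_T\acute Y^S$.
\end{proof}

\end{document}
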